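\documentclass[a4paper]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\MCL}{\mathsf{MCL}}
\newcommand{\AG}{\mathtt{AG}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\oc}{\mathsf{o}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\can}[1]{\mathopen{\langle}#1\mathclose{\rbrack}}
\newcommand{\all}[1]{\mathopen{\lbrack}#1\mathclose{\rangle}}
\setlist[enumerate]{label=(\arabic*),leftmargin=3.33em}

\title{Coalition logics of square-closed classes of games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\setlength{\parskip}{0.5em}

\begin{abstract}
\noindent
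Minimal Coalition Logic is complete for general concurrent game models, and completeness is also known under each of the eight combinations of seriality, independence of agents, and determinism.
In this paper, for a fixed finite set of agents, we treat every assumption that is imposed state by state and is \emph{square-closed}; that is, it is preserved when a one-round game is played in parallel with a copy of itself.
First, we classify the resulting logics. Each is axiomatized over Minimal Coalition Logic by seriality, if it is assumed, and by a finitely presented family of axioms of a single shape. Conversely, every consistent system of this form is strongly complete for a square-closed assumption.
Second, we give explicit, finite and strongly complete systems for all sets of typed embedded dependencies on available action profiles.
Third, we show that for each nonempty square-closed class of games, satisfiability is PSPACE-complete if some game in it has at least two outcomes, and NP-complete otherwise.

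\medskip
\noindent\textbf{Keywords:} General concurrent game models, completeness, products of games, dependencies, well-quasi-orders
\end{abstract}

\section{Introduction}

\subsubsection*{Minimal Coalition Logic $\MCL$}

In coalition logics, the formula $\can{A}\phi$ says that the coalition $A$ has an available joint action all of whose outcomes satisfy $\phi$.
The models of Pauly's Coalition Logic \cite{Pau02} attach to every state a one-round game that is serial and deterministic, and in which agents choose independently.
Li and Ju \cite{LJ24a} removed these three assumptions. Their main theorem gives a sound and complete system, $\MCL$, for the resulting \emph{general concurrent game models}.
They then axiomatized the eight logics obtained by keeping some of the assumptions \cite{LJ24b}.

Many situations call for other assumptions. Two agents may compete for a chair while a third is unaffected by them. Interference may occur only between neighbors. One agent may be bound to follow another. Agents may move in turns. Some action profile, such as waiting, may have a unique outcome although the others do not.

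\subsubsection*{Our work}

We fix a finite set of agents and regard an assumption as a nonempty class $\K$ of one-round games, to which the game at every state must belong. We call $\K$ \emph{square-closed} if $G \in \K$ implies $G \times G \in \K$, where $G \times G$ is $G$ played twice in parallel. We do not require $\K$ to be definable in any language.

First, we extend the completeness theorem of $\MCL$ to all square-closed classes. We introduce \emph{power laws}, whose axioms have the shape
\[
\Big(\bigwedge_{i} \can{A_i}\phi_i \wedge \bigwedge_{k} \all{C_k}\psi_k\Big) \to \can{B}\Big(\bigwedge_i \phi_i \wedge \bigwedge_k \psi_k\Big),
\]
where $\all{C}$ is the dual of $\can{C}$, and the possibility operator $\Diamond$ counts as one of the operators $\can{\cdot}$.
The logic of any square-closed class is axiomatized over $\MCL$ by seriality, if it is assumed, and by axioms saying that every non-terminal state obeys one of finitely many finitely presented sets of power laws (Theorem~\ref{thm:main}).
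Conversely, every consistent system of this form is strongly complete for a square-closed class (Theorem~\ref{thm:strong}).
The finite presentation is shown to exist; we do not give a method for computing it from a description of an arbitrary class.

Second, we find the axioms explicitly when the available action profiles are subject to a set of typed embedded dependencies, with or without seriality and determinism. Two kinds of additional axioms suffice, and the systems are finite and strongly complete (Theorem~\ref{thm:dep}). The completeness theorems of \cite{LJ24a,LJ24b} are special cases.

Third, we determine the complexity of satisfiability for each fixed square-closed class (Theorem~\ref{thm:complexity}). The case of $\MCL$ is a question raised in \cite{LJ24a}.

\subsubsection*{Related work}

The closest work is \cite{LJ24b}. For the same eight logics, Chen and Ju \cite{CJ25} gave further kinds of models. Chen, Ju and \r{A}gotnes \cite{CJA26} proved representation theorems for coalitional powers in the classes without independence.
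Wang and Dou \cite{WD26} studied the lattice of logics between $\MCL$ and Coalition Logic. They showed that the intersection of two incomparable logics among the eight has no axiomatization of bounded modal depth. There, one of two assumptions holds throughout a model. Our disjunctive assumptions may be met in different ways at different states.

In coalgebraic modal logic, Schr\"oder \cite{Sch07} showed in great generality that the set of \emph{all} valid axioms of rank one is complete. This does not say what the axioms are, and the set need not be recursively enumerable. Schr\"oder and Pattinson \cite{SP09} obtained PSPACE bounds, including one for Coalition Logic, once a suitable tractable set of rules is given. In the present work, the shape of the axioms and their tractability both follow from a closure property of the games.

We borrow several techniques. Grafting, and the game in Lemma~\ref{lem:canonical}, are adapted from \cite{LJ24a}. Closed sets are a standard tool in canonical models of monotonic modal logics \cite{Han03}. Multiplying counterexamples is how Fagin \cite{Fag82} built Armstrong relations for database dependencies. Selecting an outcome by a modular sum is familiar from \cite{Pau02,GD06}. Lemma~\ref{lem:wqo} is a form of Maclagan's theorem on monomial ideals \cite{Mac01}.

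\subsubsection*{Our brief reasons to consider square-closed classes}

The condition is weak. All assumptions mentioned above meet it, and it is preserved by arbitrary conjunctions and disjunctions of assumptions. It does exclude a fixed bound, greater than one, on the number of actions.

Some condition is needed. Square-closed classes determine only countably many logics, all decidable, whereas arbitrary classes determine continuum many (Fact~\ref{fact:count}).

\subsubsection*{Structure of the paper}

Section~\ref{sec:settings} fixes the language and the models.
Section~\ref{sec:square} discusses square-closed classes, and Section~\ref{sec:laws} introduces power laws.
Section~\ref{sec:completeness} proves the general completeness theorem.
Section~\ref{sec:dep} deals with dependencies, and Section~\ref{sec:complexity} with complexity and the limits of the results.
Section~\ref{sec:further} lists some questions.

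\section{General settings}
\label{sec:settings}

In this section, we recall $\MCL$. We present its one-round games as tables, which makes their products easy to handle.

\subsection{Language}

Fix a nonempty finite set $\AG$ of agents and a countably infinite set of atomic propositions. A \emph{coalition} is a subset of $\AG$.

\begin{definition}[Language]
With $p$ an atomic proposition and $A$ a coalition, formulas are given by
\[
\phi ::= \top \mid p \mid \neg\phi \mid (\phi\wedge\phi) \mid \can{A}\phi .
\]
\end{definition}

As in \cite{LJ24a}, $\Box\phi$ abbreviates $\can{\emptyset}\top \to \can{\emptyset}\phi$, and $\Diamond\phi$ abbreviates $\can{\emptyset}\top \wedge \neg\can{\emptyset}\neg\phi$.

Let $\oc \notin \AG$ be a symbol standing for the outcome, and put $\star = \{\oc\}$. A \emph{party} is a coalition or $\star$. We write $\can{\star}\phi$ for $\Diamond\phi$. For every party $A$, we write $\all{A}\phi$ for $\neg\can{A}\neg\phi$.

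\subsection{Games and models}

A \emph{table} is a set of functions, its \emph{rows}, with a common domain, whose elements are its \emph{columns}. Tables may be empty or infinite.

\begin{definition}[Games and cells]
A \emph{game} is a table $G$ with the columns $\AG\cup\{\oc\}$. A row $g$ records that the action profile $g|_{\AG}$ is \emph{available} and has $g(\oc)$ as an \emph{outcome}. We write $O_G$ for the set of all outcomes.

For a party $A$, the \emph{$A$-cells} of $G$ are the sets
\[
\{g'(\oc) \mid g' \in G \text{ and } g'|_A = g|_A\}, \quad\text{where } g\in G .
\]
\end{definition}

For a coalition $A$, the $A$-cells are the outcome sets of the available joint actions of $A$. The $\star$-cells are the singletons of outcomes. Cells are never empty. In a nonempty game, every party has a cell, and $O_G$ is the only $\emptyset$-cell.

A game is \emph{serial} if it is nonempty, and \emph{deterministic} if every available profile has exactly one outcome. Classes of games are always taken to be closed under bijective renaming of the values in each column.

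\begin{definition}[Models]
A \emph{model} consists of a nonempty set of states and, for every state $s$, a set of atomic propositions and a game $G_s$ whose outcomes are states. It is a \emph{$\K$-model} if every $G_s$ is in the class $\K$.
\end{definition}

These are the general concurrent game models of \cite{LJ24a}. Such a model is determined by its labeling and by the outcome function of the grand coalition, and $G_s$ lists the values of that function at $s$.

If $G\in\K$, then the tree of finite sequences of outcomes of $G$, with a copy of $G$ at every node and any labeling, is a $\K$-model. We call it a \emph{$G$-tree}.

\subsection{Semantics}

Atomic propositions and connectives are interpreted as usual. The formula $\can{A}\phi$ is true at $s$ if $\phi$ is true throughout some $A$-cell of $G_s$. This clause is also correct for $A=\star$. Hence $\all{A}\phi$ is true at $s$ exactly when every $A$-cell of $G_s$ contains a state where $\phi$ is true.

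The \emph{logic of $\K$} is the set of formulas true at all states of all $\K$-models. A system is \emph{complete} for $\K$ if every consistent formula is $\K$-satisfiable, and \emph{strongly complete} if every consistent set of formulas is $\K$-satisfiable.

\subsection{Axiomatization of $\MCL$}

\begin{definition}[The system $\MCL$ \cite{LJ24a}]
The axioms are the propositional tautologies and, for coalitions $A$ and $B$:

\begin{tabular}{rl}
\texttt{A-MG}: & $\can{\emptyset}(\phi\to\psi)\to(\can{A}\phi\to\can{A}\psi)$ \\
\texttt{A-MC}: & $\can{A}\phi\to\can{B}\phi$, where $A\subseteq B$ \\
\texttt{A-Live}: & $\neg\can{A}\bot$
\end{tabular}

\noindent The rules are modus ponens and \texttt{R-CN}: from $\phi$, infer $\can{A}\psi\to\can{\emptyset}\phi$.
\end{definition}

The axioms are true everywhere, and the rules preserve truth at all states of a model. We will also use two further axioms from \cite{LJ24a}, which are sound for serial and for deterministic games, respectively:

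\begin{tabular}{rl}
\texttt{A-Ser}: & $\can{A}\top$ \\
\texttt{A-Det}: & $\can{A}(\phi\vee\psi)\to(\can{A}\phi\vee\can{\AG}\psi)$
\end{tabular}

\begin{fact}
\label{fact:derived}
Let $A$ be a party. In every axiomatic extension of $\MCL$, from $\phi\to\psi$ one can derive $\can{A}\phi\to\can{A}\psi$, and the following are derivable:
\[
(\can{\emptyset}\theta\wedge\can{A}\phi)\to\can{A}(\theta\wedge\phi), \qquad
\neg\can{A}\bot, \qquad
\can{A}\top\leftrightarrow\can{\emptyset}\top .
\]
\end{fact}

\begin{proof}
Let $A$ be a coalition. The rule follows from \texttt{R-CN} and \texttt{A-MG}. By the rule, $\can{\emptyset}\theta$ implies $\can{\emptyset}(\phi\to\theta\wedge\phi)$, so \texttt{A-MG} gives the first formula. The second is \texttt{A-Live}. The third follows from \texttt{R-CN} and \texttt{A-MC}. The claims for $\star$ follow from those for $\emptyset$ by contraposition.
\end{proof}

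\section{Square-closed classes of games}
\label{sec:square}

In this section, we define square-closed classes and show that they include a wide range of assumptions.

\subsection{Products and images}

\begin{definition}[Products, images, square-closed classes]
Let $(R_t)_{t\in T}$ be tables with the same columns. Their \emph{product} has one row for each family $(\rho_t)_{t\in T}$ with $\rho_t\in R_t$. The value of this row in a column $c$ is $(\rho_t(c))_{t\in T}$.

For a game $G$ and a function $h$ on $O_G$, the \emph{image} $h(G)$ results from applying $h$ to the outcome in every row.

A class $\K$ of games is \emph{square-closed} if $G\times G\in\K$ for all $G\in\K$.
\end{definition}

The next fact is immediate from the definition of cells. We use it throughout.

\begin{fact}
\label{fact:cells}
For every party $A$, the $A$-cells of a product of games are exactly the products of $A$-cells of the factors, and the $A$-cells of $h(G)$ are exactly the images of the $A$-cells of $G$.
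\end{fact}

\subsection{Dependencies}

\begin{definition}[Dependencies]
A (typed embedded) \emph{dependency} is a statement about a table $R$ of the form
\[
\forall \sigma_1,\dots,\sigma_m\in R\;\big(\alpha\to\exists\tau_1,\dots,\tau_l\in R\;\beta\big),
\]
where $m\geq 1$, $l\geq 0$, and $\alpha$ and $\beta$ are finite conjunctions of equations $\rho(c)=\rho'(c)$. Here $c$ is a column, and $\rho,\rho'$ are row variables in scope.
\end{definition}

Two kinds of dependencies will be important. Let $A$ and $B$ be sets of columns.
\begin{itemize}
\item $A\Rightarrow B$ says that rows agreeing on $A$ agree on $B$.
\item $A\perp B$ says that for all rows $\sigma$ and $\sigma'$, some row agrees with $\sigma$ on $A$ and with $\sigma'$ on $B$.
\end{itemize}
Determinism is $\AG\Rightarrow\star$. Independence of agents is $A\perp B$ for all disjoint coalitions $A$ and $B$.

Suppose that a \emph{base row} has been chosen in some of the factors of a product. The \emph{restricted product} consists of the rows that differ from the base row in only finitely many of those factors.

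\begin{fact}[cf.\ \cite{Fag82}]
\label{fact:dep}
A dependency true in all factors is true in any restricted product of them. A dependency is true in $R\times R$ if and only if it is true in $R$.
\end{fact}

\begin{proof}
Equations are evaluated factor by factor, so we can choose the witnesses $\tau_k$ factor by factor. Where all $\sigma_i$ are the base row, let all $\tau_k$ be the base row; this makes every equation true there. The witnesses then lie in the restricted product.

If a dependency is true in $R\times R$, apply it to the rows $(\sigma_i,\sigma_i)$ and take the first components of the witnesses. This shows that it is true in $R$.
\end{proof}

Thus every Boolean combination of dependencies, finite or infinite, defines a square-closed class.

\begin{example}
\label{ex:classes}
The following assumptions are square-closed.
\begin{enumerate}
\item Seriality, independence of agents, determinism, and their negations.
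\item Agent $c$ does not interfere with $a$ and $b$, that is, $\{a,b\}\perp\{c\}$.
\item Agent $b$ is bound to follow $a$, that is, $\{a\}\Rightarrow\{b\}$.
\item The game is \emph{turn-based}: it is serial and deterministic, and $\emptyset\Rightarrow\AG-\{a\}$ for some $a$.
\item Some available profile has exactly one outcome.
\end{enumerate}
\end{example}

\section{Coalition logics based on power laws}
\label{sec:laws}

In this section, we introduce the systems that will turn out to cover all square-closed classes.

\subsection{Power laws}

We say that a party $C$ \emph{pins} an outcome $y$ if $\{y\}$ is a $C$-cell.

\begin{definition}[Power laws]
A \emph{power law} is an expression $(A_1,\dots,A_m;B;\C)$, where $m\geq 0$, the $A_i$ and $B$ are parties, and $\C$ is a set of parties. The $A_i$ may repeat, and their order is ignored.

A nonempty game \emph{obeys} this law if, whenever $X_i$ is an $A_i$-cell for each $i$, there is a $B$-cell $Y$ such that $Y\subseteq X_i$ for all $i$ and every member of $\C$ pins every element of $Y$.
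We write $\Lambda(G)$ for the set of laws that $G$ obeys.
\end{definition}

For example, $A\perp B$ for coalitions $A$ and $B$ implies the law $(A,B;A\cup B;\emptyset)$. Assumption (5) of Example~\ref{ex:classes} is the law $(\,;\star;\{\AG\})$.
By Fact~\ref{fact:cells}, if $G$ obeys a law, so does $G\times G$.

\subsection{Axiomatization}

\begin{definition}[Instances of power laws]
An \emph{instance} of $(A_1,\dots,A_m;B;\C)$ is a formula
\[
\Big(\bigwedge_{i=1}^m \can{A_i}\phi_i \wedge \bigwedge_{k=1}^l \all{C_k}\psi_k\Big) \to \can{B}\Big(\bigwedge_{i=1}^m \phi_i \wedge \bigwedge_{k=1}^l \psi_k\Big),
\]
where $l\geq 0$ and $C_1,\dots,C_l\in\C$, with repetitions allowed.
\end{definition}

\begin{fact}
\label{fact:instances}
If $G_s$ obeys a law, then all instances of the law are true at $s$.
\end{fact}

\begin{proof}
Assume the antecedent. Take $A_i$-cells $X_i$ throughout which $\phi_i$ is true, and take $Y$ as in the law. For $y\in Y$, the set $\{y\}$ is a $C_k$-cell, so $\psi_k$ is true at $y$. Hence $Y$ witnesses the consequent.
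\end{proof}

\begin{definition}[Law systems]
Let $\Lambda_1,\dots,\Lambda_r$ be sets of power laws, where $r\geq 0$. The system $\MCL(\Lambda_1,\dots,\Lambda_r)$ extends $\MCL$ with the axioms
\[
\texttt{A-Law}:\quad \can{\emptyset}\top\to(\alpha_1\vee\dots\vee\alpha_r),
\]
where each $\alpha_k$ is an instance of a law in $\Lambda_k$. The \emph{class of this system} consists of the empty game and the nonempty games $G$ such that $\Lambda_k\subseteq\Lambda(G)$ for some $k$.

For $r\geq 1$, the \emph{serial version} of the system has \texttt{A-Ser} in addition, and its class omits the empty game. Both versions are called \emph{law systems}.
\end{definition}

The class of a law system is square-closed. It is nonempty, since a game with one row obeys every law. The system $\MCL$ is the case $r=1$ and $\Lambda_1=\emptyset$.

\begin{example}
For each agent $a$, let $\Lambda_a$ consist of $(\star;\{a\};\emptyset)$ and $(\AG-\{a\};\emptyset;\emptyset)$. Their instances are $\Diamond\phi\to\can{\{a\}}\phi$ and $\can{\AG-\{a\}}\phi\to\can{\emptyset}\phi$.
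In a game obeying both, a coalition containing $a$ can ensure any single outcome, and any other coalition has $O_G$ as its only cell. Replacing this game by the turn-based game where $a$ selects the outcome changes no truth value.
So, by Theorem~\ref{thm:strong} below, the serial law system given by these sets axiomatizes the logic of turn-based games.
\end{example}

\begin{definition}[Finite presentations]
Let $v$ assign to each party an element of $\mathbb{N}\cup\{\omega\}$. The \emph{box} $(v;B;\C)$ is the set of laws $(A_1,\dots,A_m;B;\C)$ in which each party $A$ occurs at most $v(A)$ times among the $A_i$.
A law system is \emph{finitely presented} if every $\Lambda_k$ is a finite union of boxes.
\end{definition}

\section{Completeness for square-closed classes}
\label{sec:completeness}

\subsection{Our approach}

The proof has four steps.

First, we show by a canonical model that every law system is strongly complete for its own class.

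Second, we show a \emph{finite basis lemma}. It selects finitely many games whose laws account for a whole class.

Third, we show a \emph{separation lemma}. It says that in a high power of a game with finitely many outcomes, requirements on outcomes can be kept apart unless a power law forces them to meet. This is the main step, and it is the reason for assuming closure under squares.

Fourth, we use separation to reduce the satisfiability of \emph{standard formulas} to that of formulas of lower modal depth, and conclude by induction.

\subsection{Strong completeness of law systems}

Consider an axiomatic extension of $\MCL$ and one of its maximal consistent sets $w$. A game whose outcomes are maximal consistent sets \emph{realizes} $w$ if, for all coalitions $A$ and formulas $\phi$,
\[
\can{A}\phi\in w \iff \text{$\phi$ belongs to all members of some $A$-cell.}
\]
If every $w$ is realized by a game in $\K$, then the system is strongly complete for $\K$. Indeed, attach to each $w$ such a game and the atomic propositions in $w$. By induction on formulas, the formulas true at $w$ are then the members of $w$.

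If $\can{\emptyset}\top\notin w$, then the empty game realizes $w$, by Fact~\ref{fact:derived}.

\begin{lemma}[Canonical games]
\label{lem:canonical}
Let $\can{\emptyset}\top\in w$. There is a nonempty game that realizes $w$ and obeys every law all of whose instances are in $w$.
\end{lemma}

\begin{proof}
Let $\Theta=\{\theta\mid\can{\emptyset}\theta\in w\}$. This set contains $\top$ and is closed under conjunction. Let $Z$ be the set of maximal consistent extensions of $\Theta$.
Call the sets $Z_\Gamma=\{v\in Z\mid\Gamma\subseteq v\}$ \emph{closed}, where $\Gamma$ is any set of formulas. Let $\Th(X)$ be the set of formulas that belong to all members of $X$. Singletons in $Z$ are closed, and $X=Z_{\Th(X)}$ for closed $X$.

Call a closed set $X$ a \emph{power} of a party $A$ if $\can{A}\phi\in w$ for all $\phi\in\Th(X)$. We claim:
\begin{equation}
\label{eq:power}
\text{if $\can{A}\textstyle\bigwedge\Gamma_0\in w$ for all finite $\Gamma_0\subseteq\Gamma$, then $Z_\Gamma$ is a power of $A$.}
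\end{equation}
Let $\phi\in\Th(Z_\Gamma)$. Then $\Theta\cup\Gamma\cup\{\neg\phi\}$ is inconsistent, so $(\theta\wedge\bigwedge\Gamma_0)\to\phi$ is derivable for some $\theta\in\Theta$ and finite $\Gamma_0\subseteq\Gamma$. Fact~\ref{fact:derived} gives $\can{A}\phi\in w$, which proves the claim.

Powers are nonempty, because $\can{A}\bot\notin w$. By \eqref{eq:power}, $Z$ is a power of every party. If $X$ is a power of $\emptyset$, then $\Th(X)\subseteq\Theta$, so $X=Z$. Every singleton in $Z$ is a power of $\star$, by the definitions of $Z$ and $\Diamond$.

\textbf{Step 1: the game.}
For every coalition $A$ and every power $X$ of $A$, introduce two new actions $c_{A,X}$ and $d_{A,X}$. Make the following profiles available:
\begin{itemize}
\item the profile $\sigma_{A,X}$ where all agents play $c_{A,X}$, with outcome set $X$;
\item for each $a\in A$, the profile where $a$ plays $d_{A,X}$ and all others play $c_{A,X}$, with outcome set $Z$.
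\end{itemize}
The only $\emptyset$-cell is $Z$. Let $B$ be a nonempty coalition. The $B$-cell given by a profile of the second kind is $Z$. The $B$-cell given by $\sigma_{A,X}$ is $X$ if $A\subseteq B$, and $Z$ otherwise. By \texttt{A-MC}, all these cells are powers of $B$. Taking $A=B$ shows that every power of $B$ is a $B$-cell.

So, for every coalition, cells and powers coincide. If $\can{A}\phi\in w$, then $Z_{\{\phi\}}$ is an $A$-cell by \eqref{eq:power}. The other direction of realization holds by the definition of powers.

\textbf{Step 2: the laws.}
Suppose all instances of $(A_1,\dots,A_m;B;\C)$ are in $w$. Let $X_i$ be an $A_i$-cell, and hence a power of $A_i$. Put
\[
\Gamma=\bigcup_i\Th(X_i)\;\cup\;\{\psi\mid\all{C}\psi\in w\text{ for some }C\in\C\}.
\]
Let $\Gamma_0\subseteq\Gamma$ be finite, and let $\phi_i$ be the conjunction of $\Gamma_0\cap\Th(X_i)$. Then $\can{A_i}\phi_i\in w$. An instance of the law, with the remaining members of $\Gamma_0$ as the $\psi_k$, gives $\can{B}\bigwedge\Gamma_0\in w$.
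By \eqref{eq:power}, $Z_\Gamma$ is a power of $B$. Hence it includes a $B$-cell $Y$; if $B=\star$, take any singleton in it.

We have $Y\subseteq Z_{\Th(X_i)}=X_i$ for all $i$. Let $y\in Y$ and $C\in\C$. If $\can{C}\phi\notin w$, then $\all{C}\neg\phi\in w$, so $\phi\notin y$. Thus $\{y\}$ is a power of $C$, and $C$ pins $y$.
\end{proof}

\begin{theorem}[Soundness and strong completeness of law systems]
\label{thm:strong}
Every law system is sound and strongly complete for its class.
\end{theorem}

\begin{proof}
Soundness follows from Fact~\ref{fact:instances}.

Let $w$ be maximal consistent. If $\can{\emptyset}\top\notin w$, then the system is not the serial version, and we use the empty game.
Otherwise, there is $k$ such that $w$ contains all instances of all laws in $\Lambda_k$. If not, choosing a missing instance for each $k$ would contradict \texttt{A-Law}. By Lemma~\ref{lem:canonical}, a game in the class realizes $w$.
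\end{proof}

\subsection{Finite basis lemma}

A quasi-order is a \emph{well-quasi-order} if every subset has finitely many elements such that each element of the subset lies above one of them. We use two classical results. Finite products of well-quasi-orders are well-quasi-orders (Dickson's lemma). The finite sequences over a well-quasi-order are well-quasi-ordered by embedding \cite{Hig52}.

\begin{lemma}[Finite basis]
\label{lem:wqo}
For every nonempty game $G$, the set $\Lambda(G)$ is a finite union of boxes. Every class $\mathcal{F}$ of nonempty games has members $G_1,\dots,G_r$, where $r\geq0$, such that each $G\in\mathcal{F}$ satisfies $\Lambda(G_k)\subseteq\Lambda(G)$ for some $k$.
\end{lemma}

\begin{proof}
Let $d$ be the number of parties. Fix $B$ and $\C$, for which there are finitely many choices. Identify the law $(A_1,\dots,A_m;B;\C)$ with its vector of multiplicities in $\mathbb{N}^d$.
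Since every party has a cell, deleting an $A_i$ from a law obeyed by $G$ gives a law obeyed by $G$. So the obeyed vectors form a downward closed set.

By Dickson's lemma, its complement has finitely many minimal elements $u$. The set is therefore the intersection, over these $u$, of the sets $\bigcup_{c\leq d}\{x\mid x_c<u_c\}$. Distributing the intersection over the unions writes it as a finite union of boxes.

Boxes are well-quasi-ordered by inclusion, by Dickson's lemma for $(\mathbb{N}\cup\{\omega\})^d$. By Higman's theorem, so are their finite unions. Apply this to $\{\Lambda(G)\mid G\in\mathcal{F}\}$.
\end{proof}

\subsection{Separation lemma}

We begin with the combinatorial core.

\begin{lemma}[Coloring]
\label{lem:color}
Let $H$ be a nonempty game with finitely many outcomes, $P\subseteq O_H$, and $(B_j)_{j\in J}$ a finite nonempty family of parties. Let $S_j$ be the set of outcomes pinned by $B_j$. Assume that, for every $j\in J$,
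\begin{equation}
\label{eq:nocell}
\text{no $B_j$-cell of $H$ is included in } P\cap\bigcap_{k\in J-\{j\}}S_k .
\end{equation}
Then there are $N\geq1$ and $f:P^N\to J$ such that, for every $j\in J$, no $B_j$-cell of $H^N$ is included in $f^{-1}(j)$.
\end{lemma}

\begin{proof}
Take a prime $q\geq\max(|O_H|,|J|)$, and identify $O_H$ and $J$ with subsets of $\mathbb{Z}_q$. Put $N=q(|J|+1)$. For $x\in P^N$, let
\[
F(x)=\{k\in J\mid x_t\notin S_k\text{ for at least $q$ coordinates }t\}.
\]
No element of $P$ lies in all $S_k$, since its singleton would violate \eqref{eq:nocell}. So every coordinate of $x$ lies outside some $S_k$, and $F(x)\neq\emptyset$ by the pigeonhole principle.
Let $f(x)$ be the sum $x_1+\dots+x_N$ in $\mathbb{Z}_q$ if this sum belongs to $F(x)$, and any element of $F(x)$ otherwise.

Let $Y=Y_1\times\dots\times Y_N$ be a $B_j$-cell of $H^N$ included in $P^N$. We find $x\in Y$ with $f(x)\neq j$.

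Suppose fewer than $q$ of the $Y_t$ have more than one element. The other $Y_t$ are included in $S_j$. Hence every $x\in Y$ has $j\notin F(x)$, and so $f(x)\neq j$.

Suppose instead that $T$ is a set of $q$ coordinates with $|Y_t|\geq2$ for all $t\in T$. For each $t\notin T$, use \eqref{eq:nocell} to choose $x_t\in Y_t$ and $k_t\in J-\{j\}$ with $x_t\notin S_{k_t}$. There are $q|J|$ such coordinates, so some $k\neq j$ equals $k_t$ for at least $q$ of them. Then $k\in F(x)$, however the coordinates in $T$ are filled.

The Cauchy--Davenport inequality says that $|U+V|\geq\min(q,|U|+|V|-1)$ for nonempty $U,V\subseteq\mathbb{Z}_q$. It gives $\sum_{t\in T}Y_t=\mathbb{Z}_q$. So we can choose $x_t\in Y_t$ for $t\in T$ such that $x_1+\dots+x_N=k$. Then $f(x)=k\neq j$.
\end{proof}

\begin{definition}[Lawful pairs]
Let $(A_i)_{i\in I}$ and $(B_j)_{j\in J}$ be finite families of parties, and let $G$ be a nonempty game. A \emph{pair} is $(I',J')$ with $I'\subseteq I$ and $\emptyset\neq J'\subseteq J$. It is \emph{$G$-lawful} if, for some $j\in J'$, the game $G$ obeys
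\[
\lambda_j=\big((A_i)_{i\in I'};\,B_j;\,\{B_k\mid k\in J'-\{j\}\}\big).
\]
\end{definition}

\begin{lemma}[Separation]
\label{lem:separation}
Let $G$ be a nonempty game with finitely many outcomes. Let $(A_i)_{i\in I}$ and $(B_j)_{j\in J}$ be finite families of parties, with $\star$ among the $B_j$. For all sufficiently large $N$, there are sets $P_i$ and $Q_j$ of outcomes of $G^N$ such that:
\begin{enumerate}
\item each $P_i$ includes an $A_i$-cell;
\item each $Q_j$ meets every $B_j$-cell;
\item for every outcome $x$, the sets $I(x)=\{i\mid x\in P_i\}$ and $J(x)=\{j\mid x\in Q_j\}$ form a $G$-lawful pair.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: excluding one pair.}
Let $(I',J')$ be a pair that is not $G$-lawful. For each $j\in J'$, take $A_i$-cells $X_i^j$, for $i\in I'$, witnessing that $G$ does not obey $\lambda_j$.
In $H=G^{J'}$, the set $X_i=\prod_{j\in J'}X_i^j$ is an $A_i$-cell. Put $P=O_H\cap\bigcap_{i\in I'}X_i$.

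Condition \eqref{eq:nocell} holds for $H$, $P$ and $(B_j)_{j\in J'}$. Indeed, a party pins an outcome of $H$ exactly when it pins all its coordinates. So the $j$-th factor of a $B_j$-cell violating \eqref{eq:nocell} would be a cell as required by $\lambda_j$ for the $X_i^j$.

Take $n$ and $f:P^n\to J'$ from Lemma~\ref{lem:color}. In $H^n$, which is a power of $G$, put
\[
P_i=X_i^n \quad(i\in I'), \qquad Q_j=O_H^n-f^{-1}(j)\quad(j\in J').
\]
For the indices outside $I'$ and $J'$, use the set of all outcomes. These sets satisfy (1) and (2). No outcome lies in all $P_i$ with $i\in I'$ and all $Q_j$ with $j\in J'$, because $f$ is defined on the whole of $P^n$.

\textbf{Step 2: excluding all pairs.}
Multiply the powers obtained for the finitely many pairs that are not lawful, and add any number of further factors $G$. Let $P_i$ and $Q_j$ be the products of the corresponding sets, using $O_G$ in the further factors. By Fact~\ref{fact:cells}, (1) and (2) hold.

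Let $x$ be an outcome. By (2), $J(x)$ contains every $j$ with $B_j=\star$, so $(I(x),J(x))$ is a pair. If it were not lawful, the component of $x$ in the factor built for this pair would contradict Step~1.
\end{proof}

\subsection{Standard formulas and a reduction lemma}

For a class $\K$, let $\K^{\mathrm{fin}}$ be the class of those images of nonempty members of $\K$ that have finitely many outcomes.

\begin{definition}[Standard formulas]
A \emph{standard formula} has the form
\[
\chi=\gamma\wedge\bigwedge_{i\in I}\can{A_i}\phi_i\wedge\bigwedge_{j\in J}\all{B_j}\psi_j ,
\]
where $\gamma$ is a satisfiable conjunction of propositional literals, some $\can{A_i}\phi_i$ is $\can{\emptyset}\top$, and some $\all{B_j}\psi_j$ is $\all{\star}\top$.
Its \emph{$G$-demands} are the formulas $\bigwedge_{i\in I'}\phi_i\wedge\bigwedge_{j\in J'}\psi_j$, where $(I',J')$ is $G$-lawful.
\end{definition}

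\begin{lemma}[Reduction]
\label{lem:reduction}
Let $\K$ be square-closed, $G\in\K^{\mathrm{fin}}$, and $\chi$ a standard formula.
\begin{enumerate}
\item If $\chi$ is true at a state $s$ of any model and $\Lambda(G)\subseteq\Lambda(G_s)$, then every $G$-demand of $\chi$ is true at some outcome of $G_s$.
\item If every $G$-demand of $\chi$ is $\K$-satisfiable, then so is $\chi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $(I',J')$ be lawful by virtue of $\lambda_j$. By Fact~\ref{fact:instances}, the formulas $\phi_i$ with $i\in I'$ and $\psi_k$ with $k\in J'-\{j\}$ are true throughout some $B_j$-cell of $G_s$. Since $\all{B_j}\psi_j$ is true at $s$, this cell contains a state satisfying $\psi_j$.

(2) Write $G=h(G')$ with $G'\in\K$. Apply Lemma~\ref{lem:separation} with $N$ a power of two, so that $(G')^N\in\K$. Applied coordinatewise, $h$ maps $(G')^N$ to its image $G^N$.

For each outcome $y$ of $(G')^N$, take a $\K$-model with a state $s_y$ satisfying the demand given by $(I(h(y)),J(h(y)))$. Take these models disjoint. Add a new state $s$ to their union, label it so that $\gamma$ is true, and give it the game $(G')^N$ with each $y$ renamed to $s_y$.
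The result is a $\K$-model, and truth at the old states is unchanged.

By Fact~\ref{fact:cells} and Lemma~\ref{lem:separation}(1), some $A_i$-cell of $(G')^N$ is mapped into $P_i$, so $\can{A_i}\phi_i$ is true at $s$. Likewise, every $B_j$-cell contains some $y$ with $h(y)\in Q_j$, so $\all{B_j}\psi_j$ is true at $s$.
\end{proof}

\subsection{Completeness by induction}

\begin{theorem}[Soundness and completeness for square-closed classes]
\label{thm:main}
Let $\K$ be a nonempty square-closed class of games. Take $G_1,\dots,G_r\in\K^{\mathrm{fin}}$ as in Lemma~\ref{lem:wqo}. Let $L$ be $\MCL(\Lambda(G_1),\dots,\Lambda(G_r))$ if the empty game is in $\K$, and its serial version otherwise.
Then $L$ is finitely presented, and it is sound and complete for $\K$.

Consequently, the logics of nonempty square-closed classes are exactly the sets of theorems of finitely presented law systems.
\end{theorem}

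\begin{proof}
If the empty game is not in $\K$, then $\K^{\mathrm{fin}}$ is nonempty, so $r\geq1$ and $L$ is defined. It is finitely presented by Lemma~\ref{lem:wqo}.

For soundness, only \texttt{A-Law} needs attention. Let $s$ be a state of a $\K$-model with $G_s$ nonempty, and let $\alpha_1,\dots,\alpha_r$ be given. Identify two outcomes of $G_s$ when they agree on all subformulas of the $\alpha_k$, and let $h$ send each outcome to a fixed representative of its class.
Then $h(G_s)\in\K^{\mathrm{fin}}$, so it obeys all laws in some $\Lambda(G_k)$. By Fact~\ref{fact:instances}, $\alpha_k$ is true at a new state carrying the game $h(G_s)$. By Fact~\ref{fact:cells}, that state agrees with $s$ on every subformula of $\alpha_k$ of the form $\can{A}\phi$. Hence $\alpha_k$ is true at $s$.

For completeness, let $\K^*$ be the class of $L$. By Theorem~\ref{thm:strong}, it suffices to show that a formula $\phi$ true at a state $s$ of a $\K^*$-model is $\K$-satisfiable. We use induction on the modal depth of $\phi$.

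If the depth is $0$, use a $G$-tree for any $G\in\K$. If $G_s$ is empty, then the empty game is in $\K$, and $s$ alone forms a $\K$-model of $\phi$.

In the remaining case, view $\phi$ as a Boolean combination of atomic propositions and formulas $\can{A}\theta$. Conjoin those that are true at $s$ with the negations of the others, writing $\neg\can{B}\theta$ as $\all{B}\neg\theta$. Add the conjuncts $\can{\emptyset}\top$ and $\all{\star}\top$. This gives a standard formula $\chi$ that is true at $s$ and implies $\phi$.

Choose $k$ with $\Lambda(G_k)\subseteq\Lambda(G_s)$. By Lemma~\ref{lem:reduction}(1), the $G_k$-demands of $\chi$ are $\K^*$-satisfiable. Their depth is lower than that of $\phi$, so they are $\K$-satisfiable. By Lemma~\ref{lem:reduction}(2), $\chi$ is $\K$-satisfiable, and hence so is $\phi$.

The last claim of the theorem follows together with Theorem~\ref{thm:strong}.
\end{proof}

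\paragraph{Remarks}
Strong completeness for $\K$ itself can fail. The games with finitely many outcomes form a square-closed class. The formulas $\Diamond(p_n\wedge\bigwedge_{i<n}\neg p_i)$, for $n\in\mathbb{N}$, are finitely satisfiable over it, but not jointly satisfiable.

\section{Finite axiomatizations for dependencies among actions}
\label{sec:dep}

In this section, we consider assumptions on how the actions of agents constrain one another. Here the axioms can be written down directly, and strong completeness holds for the given class.

\subsection{Axiomatization}

The \emph{pattern} of a game is its table of available profiles, with the columns $\AG$. Let $\Sigma$ be any set of dependencies in these columns. We write $\Sigma\models\delta$ if $\delta$ is true in every table, finite or infinite, in which $\Sigma$ is true.

Let $\mathsf{X}\subseteq\{\mathsf{S},\mathsf{D}\}$. The class $\K(\Sigma,\mathsf{X})$ consists of the games whose pattern satisfies $\Sigma$ and which are serial if $\mathsf{S}\in\mathsf{X}$ and deterministic if $\mathsf{D}\in\mathsf{X}$. By Fact~\ref{fact:dep}, it is square-closed.

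\begin{definition}[The system $L(\Sigma,\mathsf{X})$]
Add to $\MCL$ the axiom \texttt{A-Ser} if $\mathsf{S}\in\mathsf{X}$, the axiom \texttt{A-Det} if $\mathsf{D}\in\mathsf{X}$, and, for coalitions $A$ and $B$:

\begin{tabular}{rl}
\texttt{A-Dep}: & $\can{B}\phi\to\can{A}\phi$, where $\Sigma\models A\Rightarrow B$ \\
\texttt{A-Ind}: & $(\can{A}\phi\wedge\can{B}\psi)\to\can{A\cup B}(\phi\wedge\psi)$, where $\Sigma\models A\perp B$
\end{tabular}
\end{definition}

These are finitely many schemes, even when $\Sigma$ is infinite.

Put $\cl(B)=\{a\in\AG\mid\Sigma\models B\Rightarrow\{a\}\}$. For every coalition $B$, there is a table $R_B$ satisfying $\Sigma$ with rows $u_B$ and $u'_B$ that agree exactly on $\cl(B)$. To obtain it, take a counterexample to $B\Rightarrow\{a\}$ for each $a\notin\cl(B)$, and multiply them. If $\cl(B)=\AG$, take a table with one row.

\subsection{Completeness}

\begin{theorem}[Soundness and strong completeness of $L(\Sigma,\mathsf{X})$]
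\label{thm:dep}
The system $L(\Sigma,\mathsf{X})$ is sound and strongly complete for $\K(\Sigma,\mathsf{X})$.
Moreover, $\K(\Sigma,\mathsf{X})$ and $\K(\Sigma',\mathsf{X})$ have the same logic if and only if $\Sigma$ and $\Sigma'$ entail the same dependencies of the forms $A\Rightarrow B$ and $A\perp B$.
\end{theorem}

\begin{proof}
If $A\Rightarrow B$ holds, the $A$-cell given by a row is included in the $B$-cell given by that row. If $A\perp B$ holds, the intersection of an $A$-cell and a $B$-cell includes an $(A\cup B)$-cell. Soundness follows.

Let $w$ be maximal consistent. We need a game in $\K(\Sigma,\mathsf{X})$ realizing $w$. If $\can{\emptyset}\top\notin w$, then $\mathsf{S}\notin\mathsf{X}$, and the empty game will do. So assume $\can{\emptyset}\top\in w$.

Let $\can{A_i}\phi_i$, for $i\in I$, and $\all{B_j}\psi_j$, for $j\in J$, list all formulas of these forms in $w$, where $A_i$ and $B_j$ are coalitions. Put $J_0=\{j\in J\mid\cl(B_j)=\AG\}$. This set is nonempty, since $\all{\AG}\top\in w$.

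Call a finite set $E\subseteq I$ \emph{free} if, in every nonempty table satisfying $\Sigma$ and for any rows $\sigma_i$ with $i\in E$, some row agrees with each $\sigma_i$ on $A_i$.
If $E$ is free, $E'\subseteq E$ and $e\in E-E'$, then $\Sigma\models(\bigcup_{i\in E'}A_i)\perp A_e$, as we may use one row for all $i\in E'$. Repeated use of \texttt{A-Ind} therefore gives
\begin{equation}
\label{eq:free}
\can{\textstyle\bigcup_{i\in E}A_i}\textstyle\bigwedge_{i\in E}\phi_i\in w \quad\text{for every free }E .
\end{equation}

\textbf{Step 1: the pattern.}
Let $j_0,j_1,\dots$ list every member of $J$ infinitely often. Let $R$ be the restricted product of the following tables.
\begin{itemize}
\item For each finite $E\subseteq I$ that is not free, take a table satisfying $\Sigma$, with rows $\sigma_i^E$ for $i\in E$ that witness this. Choose $\sigma_i^E$ arbitrarily for $i\notin E$. These factors have no base row.
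\item For each $n\in\mathbb{N}$, take $R_{B_{j_n}}$ with the base row $u_{B_{j_n}}$. We call it factor $n$.
\end{itemize}
By Fact~\ref{fact:dep}, $R$ satisfies $\Sigma$. Let $\sigma_i\in R$ be $\sigma_i^E$ in each factor $E$, and the base row in each factor $n$. For $\rho\in R$, put
\[
I(\rho)=\{i\in I\mid\rho|_{A_i}=\sigma_i|_{A_i}\},\qquad \Phi(\rho)=\{\phi_i\mid i\in I(\rho)\}.
\]
Every finite subset of $I(\rho)$ is free, because of the factors of the first kind.

Say that $\rho$ \emph{serves} $j$ if there is a greatest $n$ at which $\rho$ differs from the base row, $j_n=j$, and $\rho$ is $u'_{B_j}$ in factor $n$. A row serves at most one index. Let $J(\rho)$ consist of $J_0$ and the index served by $\rho$, if there is one.

If $i\in I(\rho)$ and $j\in J(\rho)$, then $A_i\subseteq\cl(B_j)$. This is trivial for $j\in J_0$. If $\rho$ serves $j$, then $u'_{B_j}$ and $u_{B_j}$ agree on $A_i$, which gives the inclusion.

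\textbf{Step 2: the outcomes.}
Let $j\in J(\rho)$. For finite $E\subseteq I(\rho)$, \eqref{eq:free} and \texttt{A-Dep} give $\can{B_j}\bigwedge_{i\in E}\phi_i\in w$. Since $\can{B_j}\neg\psi_j\notin w$, the set $\Phi(\rho)\cup\{\psi_j\}$ is consistent.

If $\mathsf{D}\notin\mathsf{X}$, give $\rho$ as outcomes one maximal consistent extension of $\Phi(\rho)\cup\{\psi_j\}$ for each $j\in J(\rho)$.

Suppose $\mathsf{D}\in\mathsf{X}$, and let $j\in J_0$. By \texttt{A-Dep}, $\can{\AG}\neg\psi_j\notin w$. Applying \texttt{A-Det} to $\can{\emptyset}(\psi_j\vee\neg\psi_j)$ gives $\can{\emptyset}\psi_j\in w$. Since $I(\rho)$ contains every $i$ with $A_i=\emptyset$, we get $\psi_j\in\Phi(\rho)$.
Hence $\Phi(\rho)\cup\{\psi_j\mid j\in J(\rho)\}$ is consistent. Give $\rho$ one maximal consistent extension of this set as its only outcome.

In both cases, we obtain a game in $\K(\Sigma,\mathsf{X})$ with the pattern $R$.

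\textbf{Step 3: realization.}
Every outcome of a profile agreeing with $\sigma_i$ on $A_i$ contains $\phi_i$. This gives one direction of realization.

Suppose $\can{B}\phi\notin w$. Then $\all{B}\neg\phi$ is $\all{B_j}\psi_j$ for some $j$. Let $\rho\in R$. It suffices to find $\rho'\in R$ that agrees with $\rho$ on $B$ and has $j\in J(\rho')$, since some outcome of such a row contains $\neg\phi$.
If $j\in J_0$, take $\rho'=\rho$. Otherwise, choose $n$ with $j_n=j$ beyond all factors where $\rho$ differs from the base row, and change $\rho$ to $u'_B$ in factor $n$. As $u'_B\neq u_B$, the new row serves $j$.
This proves strong completeness.

\textbf{Step 4: the last claim.}
The direction from right to left follows from soundness and completeness. For the converse, we refute the axiom of each dependency that $\Sigma$ does not entail. We use a $G$-tree for a game $G$ in which every profile has its own single outcome.

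If $\Sigma\not\models A\perp B$, take a pattern satisfying $\Sigma$ with rows $\sigma$ and $\sigma'$ witnessing this. Make $p$ true exactly after the profiles agreeing with $\sigma$ on $A$, and $q$ exactly after those agreeing with $\sigma'$ on $B$. Then $\can{A}p\wedge\can{B}q$ is true at the root, but no outcome satisfies $p\wedge q$.

If $\Sigma\not\models A\Rightarrow B$, take the restricted product of infinitely many copies of $R_A$ with the base row $u_A$. Let $u$ be its row that is $u_A$ in every factor. Make $p$ true exactly after the profiles agreeing with $u$ on $B$. Then $\can{B}p$ is true at the root. Any profile can be changed from $u_A$ to $u'_A$ in some factor. This keeps its restriction to $A$ and makes $p$ false, so $\can{A}p$ fails at the root.
\end{proof}

Taking $\Sigma$ to be empty, or to consist of $A\perp B$ for all disjoint coalitions, gives the eight logics of \cite{LJ24b}. Here are two further cases. In both, the table $\{0,1\}^{\AG}$ satisfies $\Sigma$. Hence \texttt{A-Dep} reduces to \texttt{A-MC}, and \texttt{A-Ind} concerns only disjoint coalitions. Note also that \texttt{A-Ind} is derivable in $\MCL$ when $A$ or $B$ is empty.

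\begin{example}[Independence of small groups]
Let $k\geq1$, and let $\Sigma$ consist of $A\perp B$ for all disjoint $A$ and $B$ with $|A\cup B|\leq k$.
Suppose $A$ and $B$ are disjoint and nonempty, and $|A\cup B|>k$. Choose $k+1$ agents in $A\cup B$, with at least one from each. The $0$--$1$ profiles with an even sum on these agents satisfy $\Sigma$ but not $A\perp B$.
So it suffices to add \texttt{A-Ind} for disjoint $A$ and $B$ with $|A\cup B|\leq k$.
\end{example}

\begin{example}[Local interference]
Let $\mathcal{H}$ be a family of nonempty coalitions covering $\AG$. Let $\Sigma$ say that a profile is available whenever its restrictions to all members of $\mathcal{H}$ are available. This is a dependency.
If no connected component of the hypergraph $\mathcal{H}$ meets both $A$ and $B$, then $\Sigma\models A\perp B$. Otherwise, the $0$--$1$ profiles that are constant on each component form a counterexample.
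So the logic depends only on the components. In particular, $\MCL$ is strongly complete for the games in which the agents stand in a fixed line and all constraints are between neighbors.
\end{example}

\section{Complexity, and the limits of the results}
\label{sec:complexity}

In this section, we first show that a finite presentation yields a decision procedure. We then show that closure under squares cannot be dropped, and that finite presentations cannot be replaced by finitely many axiom schemes.

\subsection{Complexity of satisfiability}

\begin{theorem}[Complexity]
\label{thm:complexity}
Fix a nonempty square-closed class $\K$. Then $\K$-satisfiability is PSPACE-complete if some game in $\K$ has at least two outcomes, and NP-complete otherwise.
\end{theorem}

\begin{proof}
Take $G_1,\dots,G_r$ and $\K^*$ as in Theorem~\ref{thm:main} and its proof. The classes $\K$ and $\K^*$ have the same satisfiable formulas. By Lemma~\ref{lem:reduction}, a standard formula is therefore $\K$-satisfiable exactly when, for some $k$, all its $G_k$-demands are.

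This gives a recursive test. Formulas of depth $0$ are tested propositionally. For any other formula, go through the truth assignments to its outermost atomic and modal subformulas that make it true. Accept if the empty game is in $\K$ and some such assignment makes all these modal subformulas false. Otherwise, form the standard formula of each assignment, and accept if for one of them and some $k$, all $G_k$-demands pass the test.

Each $\Lambda(G_k)$ is a fixed finite union of boxes, so lawfulness is decidable in polynomial time. Every call concerns a conjunction of subformulas of the input, their negations, and $\top$, from which we remove repetitions. The recursion depth is bounded by the modal depth. Hence the test needs only polynomial space.

Suppose some game in $\K$ has at least two outcomes. Then $\K$ has games with at least $n$ outcomes for every $n$. Consider the $\K$-valid formulas whose only modality is $\Box$. They include the modal logic $\mathsf{K}$.
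Given a finite serial Kripke model, take $G\in\K$ with at least as many outcomes as that model has states. Map the root of a $G$-tree to any chosen state, map the children of each node onto the successors of its image, and copy the labels. This map is a bounded morphism.
As $\mathsf{KD}$ has the finite model property, the formulas considered lie in $\mathsf{KD}\subseteq\mathsf{S4}$. Ladner \cite{Lad77} showed that every logic between $\mathsf{K}$ and $\mathsf{S4}$ is PSPACE-hard.

Suppose every game in $\K$ has at most one outcome. Then each $\can{A}$ means $\Diamond$, and a state has at most one successor. It suffices to guess the labels along a path no longer than the modal depth, and whether the path ends there. The path may end only if the empty game is in $\K$, and may continue only if a nonempty game is. NP-hardness comes from propositional logic.
\end{proof}

\subsection{The number of logics}

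\begin{fact}
\label{fact:count}
Nonempty square-closed classes determine exactly $\aleph_0$ logics. Arbitrary classes determine $2^{\aleph_0}$ logics, so some of these are not recursively enumerable.
\end{fact}

\begin{proof}
There are countably many finitely presented law systems, so Theorem~\ref{thm:main} gives the first upper bound.

For $n\geq2$, let $E_n$ be the following game. One agent chooses $i\in\{1,\dots,n\}$, the others have one action each, and the outcomes are the members of $\{1,\dots,n\}-\{i\}$.
Then $E_n$ obeys the law $(\AG,\dots,\AG;\star;\emptyset)$ with fewer than $n$ copies of $\AG$, while an $E_n$-tree refutes an instance of the law with $n$ copies. So these laws give infinitely many logics.

At a state with the game $E_m$, the formula $\can{\AG}\phi$ says that $\phi$ fails at no more than one outcome. Hence, for $n\geq 2$,
\[
\bigwedge_{i=1}^n\can{\AG}p_i\;\wedge\bigwedge_{1\leq i<k\leq n}\neg\can{\AG}(p_i\wedge p_k)\;\wedge\;\Box\neg\bigwedge_{i=1}^np_i
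\]
can be true there exactly when $m=n$. So distinct nonempty sets of games $E_m$ have distinct logics.
\end{proof}

\subsection{Finitely many schemes do not always suffice}

\begin{fact}
\label{fact:nfa}
Let $\K$ be the square-closed class of games in which some available profile has exactly one outcome. Its logic cannot be obtained by adding the substitution instances of finitely many formulas to $\MCL$.
\end{fact}

\begin{proof}
Take finitely many $\K$-valid formulas, containing $k$ atomic propositions in all, and let $n>2^k$. Consider the frame with the states $1,\dots,n$ and the following game at every state. One agent chooses a set of two states, which are the outcomes, and the others have one action each.

Under any labeling, identify the states that agree on the $k$ propositions, and put the image game at every resulting state. By Fact~\ref{fact:cells} and induction, this preserves the truth of formulas in those propositions. At least two states are identified, so the quotient is a $\K$-model.
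Hence the chosen formulas are valid on the frame. So is everything derivable in $\MCL$ from their substitution instances.

However, $\bigwedge_{i=1}^n\all{\AG}p_i\to\Diamond\bigwedge_{i=1}^np_i$ is $\K$-valid by Fact~\ref{fact:instances}. It fails on the frame when each $p_i$ is false exactly at the state $i$.
\end{proof}

\section{Further work}
\label{sec:further}

We leave three questions open.

First, which finitely presented law systems are equivalent to systems with finitely many schemes? Theorem~\ref{thm:dep} and Fact~\ref{fact:nfa} give cases on both sides.

Second, the proof of Theorem~\ref{thm:dep} uses infinite games. The finite games in $\K(\Sigma,\mathsf{X})$ form a square-closed class, so Theorems~\ref{thm:main} and~\ref{thm:complexity} apply to them. We do not know whether their logic is always axiomatized in the same way, with entailment taken over finite tables.

Third, Theorem~\ref{thm:complexity} concerns a fixed class and a fixed set of agents. It remains to find out for which ways of describing assumptions the finite presentation can be computed, and how large it must be.

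\end{document}
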